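# Superlinear Contraction of Dynamic Mean Shift for Light-Tailed Product and Spherical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic (or blurring) mean shift is known to converge superlinearly when both the kernel and the data distribution are Gaussian. In this paper, we keep the Gaussian kernel and drop normality of the data. We assume that, in coordinates where the bandwidth matrix is the identity, the distribution is a product of one-dimensional and spherically symmetric factors, with tails lighter than $r^{-Ar}$ for every $A$. No density, unimodality or lower bound on the bandwidth is needed. We prove that all trajectories converge to one point and that the contraction ratios are summable, so that two trajectories are at distance $(o(1)/t)^t$ after $t$ steps. If the distribution is also centrally symmetric, the distance to its center obeys the same bound. Examples show that the exponent $t$ cannot be raised to $(1+\varepsilon)t$, that every order of convergence above one can fail, and that without central symmetry the approach to the limit can be slower than linear.

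## 1 Introduction

Mean shift [1, 2] repeatedly replaces a point by a kernel-weighted average of the data. In *standard* mean shift (SMS) the data stay fixed. In *dynamic* mean shift (DMS), also called blurring mean shift, they move by the same rule. Zhang, Kwok and Tang [3] proved that, for a Gaussian kernel and a Gaussian data distribution, SMS converges linearly and DMS superlinearly.

Carreira-Perpiñán [4, 5] showed that the order of DMS in this model is three, and Chen [6] used the same Gaussian recursion to study consistency. For finite data, Cheng [2] proved that the diameter contracts, and Yamasaki and Tanaka [7] obtained convergence theorems for general kernels, including cubic rates. Recently, Ganguly and Sengupta [8] proved finite-time stability for all distributions with a first moment, with time-uniform results for Gaussian and compactly supported ones.

These long-time results rest on a closed form for the iterates or on a finite diameter. A non-Gaussian distribution with unbounded support offers neither. Moreover, DMS does not conserve the mean. When the tails are heavier than the kernel, small distant groups of samples can survive for a long time, and one has to show that they do not draw ever larger masses outwards.

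In this paper, we prove this for products of one-dimensional and spherically symmetric factors with tails lighter than every $r^{-Ar}$. The class contains:

- the model of [3], for every covariance and bandwidth matrix;
- every sub-Gaussian distribution on the line, in particular every finite Gaussian mixture, at every bandwidth;
- the densities proportional to $e^{-|x|^p}$, $p>1$, in every dimension and at every isotropic bandwidth.

On this class, the distance between two DMS trajectories shrinks by ratios that have a finite sum (Theorem 1). For its centrally symmetric members, this gives superlinear convergence to the mean in the sense of [3]. The exponent in the resulting rate is the best possible over the class, and the cubic order of [4] does not extend to it (Theorem 2). As in [3], the statements concern the population version of the algorithm.

Section 2 fixes the notation and treats SMS. Section 3 develops energy and tail estimates for DMS. Section 4 proves the main theorem, Section 5 gives the examples, and Section 6 concludes.

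## 2 Standard Mean Shift

The substitution $x\mapsto \mathbf H^{-1/2}x$ reduces a bandwidth matrix $\mathbf H$ to the identity, so we take $K(z)=e^{-|z|^2/2}$. This kernel is positive definite and 1-Lipschitz, and it satisfies $|z|K(z)\le1$ and $|z|^2K(z)\le 1$.

For a nonzero finite measure $\nu$ on $\mathbb R^d$, put
$$f_\nu(x)=\int K(x-y)\,d\nu(y),\qquad M_\nu(x)=\mathbb E_x^\nu Y,$$
where, under $\mathbb E^\nu_x$, the variable $Y$ has law $K(x-y)\,d\nu(y)/f_\nu(x)$. We omit the superscript when it is clear. For a data distribution $\mu$, SMS is the iteration $x_{t+1}=M_\mu(x_t)$.

Until Section 5, $C$ and $c$ denote positive constants that depend only on $d$.

**Lemma 1.** *We have $DM_\nu(x)=\operatorname{Cov}_x(Y)$. If $\nu$ is a probability measure and $R\ge1$, then*
$$\mathbb E_x|Y-x|^2\le 2\log\frac1{f_\nu(x)},\tag{1}$$
$$\int_{|x|\le R}\frac{d\nu(x)}{f_\nu(x)}\le CR^d.\tag{2}$$

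*Proof.* The first claim follows by differentiation. Since $\mathbb E_xe^{|Y-x|^2/2}=1/f_\nu(x)$, Jensen's inequality gives (1). For (2), divide the ball into at most $CR^d$ cells of diameter at most one. On a cell $U$ we have $f_\nu\ge e^{-1/2}\nu(U)$. □

The covering argument is of the kind used in [8, 9]. The covariance formula is the basis of the analysis of SMS in [10], and it has the following standard consequence.

**Proposition 1.** *If $\mu$ is not supported on a hyperplane, no nonconstant SMS trajectory converges superlinearly.*

*Proof.* The matrix $DM_\mu$ is everywhere positive definite, so $M_\mu$ is injective. The limit $x^*$ of a convergent nonconstant trajectory is a fixed point, and hence is never reached. The lower limit of $|x_{t+1}-x^*|/|x_t-x^*|$ is at least the smallest eigenvalue of $DM_\mu(x^*)$. □

## 3 Dynamic Mean Shift

Let $\mathcal S\nu$ be the image of $\nu$ under $M_\nu$. DMS is defined by
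$$\mu_0=\mu,\qquad \mu_{t+1}=\mathcal S\mu_t,\qquad x_{t+1}=M_t(x_t),$$
where $M_t=M_{\mu_t}$ and $x_0$ is any point. We also write $f_t=f_{\mu_t}$. Our tail assumption is:
$$\text{for every }A>0,\qquad \mu(|x|>r)\le r^{-Ar}\quad\text{for all large }r.\tag{3}$$
It is invariant under invertible affine maps, so it does not depend on the bandwidth.

A probability measure satisfying (3) is a *block* if $d=1$, or if $d\ge2$ and it is invariant under the orthogonal group. A distribution is *admissible* if, after a translation and a rotation, it is a product of blocks. Every Gaussian is admissible, as one sees by diagonalizing its covariance.

### 3.1 A Weighted Energy

Define
$$L(\nu)=\iint K(x-y)\,d\nu\,d\nu,\qquad J(\nu)=\frac12\iint K(x-y)|x-y|^2\,d\nu\,d\nu .$$
The energy $L$ goes back to [2], and its monotonicity under DMS is proved for finite data in [7]. We need a version with weights.

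**Lemma 2.** *Let $b:\mathbb R^d\to[\frac12,1]$ be measurable, and put $\nu_b=b\nu$ and $M=M_\nu$. Then*
$$\iint\big[K(Mx-My)-K(x-y)\big]\,d\nu_b\,d\nu_b\ \ge\ -\int f_{\nu_b}\,|M_{\nu_b}-M|^2\,d\nu_b .$$
*In particular, $L(\mathcal S\nu)\ge L(\nu)$.*

*Proof.* Write $m(x)=M(x)-x$ and $m_b(x)=M_{\nu_b}(x)-x$. The integrals below converge because $\int f_\nu|m|^2d\nu\le2J(\nu)$. By $e^s\ge1+s$, the integrand on the left is at least
$$K(x-y)\Big[(y-x)\cdot\big(m(x)-m(y)\big)-\tfrac12|m(x)-m(y)|^2\Big].$$
The integral of this expression is
$$\int f_{\nu_b}\,(2m\cdot m_b-|m|^2)\,d\nu_b+\iint K(x-y)\,m(x)\cdot m(y)\,d\nu_b\,d\nu_b .$$
The second term is nonnegative by positive definiteness, and $2m\cdot m_b-|m|^2\ge-|m_b-m|^2$. □

For $R\ge1$, put
$$\delta=\frac1{20R^4},\qquad a(x)=\sqrt{1-\delta\min(|x|,R)^2},\qquad L_R(\nu)=\iint K(x-y)\,a(x)a(y)\,d\nu\,d\nu .$$
We have $\frac12\le a^2\le1$ and $\operatorname{Lip}(a)^2\le2\delta^2R^2$. The integrand of $L_R$ lies in $[0,1]$ and is 2-Lipschitz in each variable.

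The next proof treats averaging as a self-adjoint operator, as is done for the Hegselmann–Krause model in [11].

**Lemma 3.** *For every probability measure $\nu$ on $\mathbb R^d$,*
$$L_R(\mathcal S\nu)\ge L_R(\nu)+\tfrac\delta2J(\nu)-CR^{d+1}\,\nu(|x|>R).$$

*Proof.* First let $\nu$ be a finite measure supported in the ball $|x|\le R$. Then $M=M_\nu$ takes values in this ball. The operator $Pg(x)=\mathbb E_xg(Y)$ on $L^2(f_\nu\,d\nu)$ is self-adjoint and nonnegative. Also $P\le I$, because
$$\mathcal E(g):=\langle g,(I-P)g\rangle=\tfrac12\iint K(x-y)|g(x)-g(y)|^2\,d\nu\,d\nu .$$
If $X$ is the identity map, then $M=PX$ and $J:=J(\nu)=\mathcal E(X)$. From $0\le P\le I$ we get $\mathcal E(M)\le J$ and $\|X\|^2-\|M\|^2\ge J$. Hence $b=a\circ M$ satisfies
$$\|b\|^2\ge\|a\|^2+\delta J,\qquad \mathcal E(b)\le2\delta^2R^2J .$$
Since $L_R(\nu)=\langle a,Pa\rangle\le\|a\|^2$, it follows that
$$\langle b,Pb\rangle\ge L_R(\nu)+\delta J-2\delta^2R^2J.$$

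Next, $f_{\nu_b}=f_\nu\,Pb$ and
$$M_{\nu_b}(x)-M(x)=\frac{\mathbb E_x\big[(b(Y)-b(x))(Y-M(x))\big]}{Pb(x)} .$$
Apply Cauchy–Schwarz, with $\mathbb E_x|Y-M(x)|^2\le R^2$ and $b/Pb\le2$. The error integral in Lemma 2 is then at most $4R^2\mathcal E(b)\le8\delta^2R^4J$. Therefore
$$L_R(\mathcal S\nu)\ge\langle b,Pb\rangle-8\delta^2R^4J\ge L_R(\nu)+\delta(1-10\delta R^4)J=L_R(\nu)+\tfrac\delta2J .$$

In general, let $\varepsilon=\nu(|x|>R)$, and let $\nu'$ be the restriction of $\nu$ to the ball. We may assume $\varepsilon<1$. For $|x|\le R$,
$$|M_\nu(x)-M_{\nu'}(x)|\le\frac1{f_\nu(x)}\int_{|y|>R}|y-M_{\nu'}(x)|\,K(x-y)\,d\nu(y)\le\frac{(2R+1)\varepsilon}{f_\nu(x)} .$$
By (2), $L_R(\mathcal S\nu)\ge L_R(\mathcal S\nu')-CR^{d+1}\varepsilon$. Now apply the first case to $\nu'$, and use $L_R(\nu')\ge L_R(\nu)-2\varepsilon$ and $J(\nu')\ge J(\nu)-\varepsilon$. □

### 3.2 Confinement of the Samples

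Let $\mu$ be a block. Put $\ell(x)=x$ if $d=1$, and $\ell(x)=|x|$ if $d\ge2$. There is a nondecreasing function $\tau_t$ with $\ell(M_tx)=\tau_t(\ell(x))$. On the line this is Lemma 1. For $d\ge2$, orthogonal invariance gives $M_t(re)=\tau_t(r)e$ for unit vectors $e$, with $\tau_t(0)=0$, and Lemma 1 gives $\tau_t'\ge0$.

We may therefore label the samples by their rank, as in one-dimensional opinion dynamics [12]. Choose a nonincreasing function $Q_0$ on $(0,1)$ that carries Lebesgue measure to the law of $\ell$ under $\mu$, and put $Q_{t+1}=\tau_t\circ Q_t$. Then $Q_t$ has the same properties for $\mu_t$. In particular, $\mu_t(\ell>Q_t(u))\le u$.

Fix an integer horizon $T$. We say that the samples are *confined to radius $r$* if
$$\mu_t(|x|>r)\le e^{-r}\qquad\text{for all }t\le T.$$

Confinement will follow from the fact that a quantile hardly moves outwards while a much larger mass lies just behind it. Given $r$ and $\Lambda>1$, call a level $u\in(0,1/\Lambda)$ *pinned* if the following holds for all $0\le t_0\le t_1\le T$: whenever
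$$Q_{t_0}(u)\le r-1\quad\text{and}\quad Q_t(u)-Q_t(\Lambda u)\le2\ \text{ for }t_0\le t<t_1,\tag{4}$$
we have $Q_{t_1}(u)\le Q_{t_0}(u)+1$.

**Lemma 4.** *For each $\kappa\ge1$ there is $r_0=r_0(\mu,\kappa)$, independent of $T$, with the following property. Let $r\ge r_0$ and $\Lambda=r^\kappa$. Suppose that all levels in $[e^{-r^2},e^{-r}]$ are pinned for $\mu$ and, if $d=1$, also for its mirror image. Then the samples are confined to radius $r$.*

*Proof.* Let $N=\lceil2r\rceil$, and let $u_k=\frac12e^{-r}\Lambda^{-k}$ for $0\le k\le N$. For large $r$ we have $u_N\ge e^{-r^2}$, and (3) gives $\mu(|x|>r-1)<u_N$. Thus $Q_0(u_N)\le r-1$.

Put $\sigma_N=0$. For $k=N,\dots,1$, let $\sigma_{k-1}$ be the first $t\in[\sigma_k,T]$ with $Q_t(u_k)-Q_t(u_{k-1})>2$, or $\infty$ if there is none. We follow the level $u_k$ from time $\sigma_k$ to time $\min(\sigma_{k-1},T)$. During this period its position never exceeds its starting value by more than 1. Passing to $u_{k-1}$ at time $\sigma_{k-1}$ lowers the position by more than 2. By downward induction,
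$$Q_{\sigma_k}(u_k)\le r-1-(N-k)\qquad\text{whenever }\sigma_k\le T,$$
and the position followed never exceeds $r$. Since $Q_t(u_0)\le Q_t(u_k)$, we obtain
$$\mu_t(\ell>r)\le u_0\qquad\text{for }t\le\min(\sigma_0,T).\tag{5}$$

If $\sigma_0\le T$, then $Q_{\sigma_0}(u_0)<-r$. For $d\ge2$ this is impossible, and (5) proves the claim.

For $d=1$, let $\sigma_0'$ be the corresponding time for the mirror image. By symmetry we may assume $\sigma_0\le\sigma_0'$. If $\sigma_0\le T$, then $\mu_{\sigma_0}(x<-r)\ge1-u_0$, which contradicts (5) for the mirror image. So both times are infinite, and $\mu_t(|x|>r)\le2u_0=e^{-r}$ for $t\le T$. □

**Proposition 2.** *Let $\mu$ be a block and $\varepsilon>0$. For all large $T$, the samples are confined to every radius $r\ge T^\varepsilon$.*

*Proof.* Take $\kappa=d+1/\varepsilon$, so that $\Lambda\ge r^dT$. Suppose that $b=Q_t(u)\le r$ and $b-Q_t(\Lambda u)\le2$, and let $\ell(x)=b$.

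The set $\{b-2\le\ell\le b\}$ has $\mu_t$-mass at least $(\Lambda-1)u$. A fraction at least $cr^{1-d}$ of this mass lies within distance 3 of $x$. For $d\ge2$, this follows by taking the directions within angle $1/r$ of the direction of $x$. Hence $f_t(x)\ge cr^{1-d}\Lambda u$.

As $\ell$ is convex and 1-Lipschitz, for large $T$ we get
$$Q_{t+1}(u)-b\le\mathbb E_x(\ell(Y)-b)_+\le\frac u{f_t(x)}\le\frac{Cr^{d-1}}\Lambda\le\frac1T .$$
Under (4), induction on $t$ shows that this bound applies at every step from $t_0$ to $t_1$. So every level is pinned, and Lemma 4 applies. □

### 3.3 Sharper Confinement on the Line

Proposition 2 will suffice for spherical blocks. On the line we need a radius $o(\sqrt{\log T})$, because the attraction across a gap of length $r$ is only about $e^{-r^2/2}$. To reach it, we bound the outward pull on a quantile over a whole time interval at once. The device is to replace all the mass behind the quantile by one atom, and to apply Lemma 3 to the resulting measure.

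**Lemma 5.** *Let $d=1$, and let $R$ exceed an absolute constant. Suppose that $T\le e^{R/2}$ and that the samples are confined to radius $R$. Then, for $\Lambda=R^8$ and any $r$, every level $u\in[e^{-R/4},1/(2\Lambda)]$ is pinned.*

*Proof.* Assume (4) with $t_0<t_1$, and put $b_t=Q_t(u)$. Confinement gives $|b_t|\le R$ for $t\le T$.

Write $\mu_t=\alpha_t+\beta_t$, where $\alpha_t$ and $\beta_t$ are the images under $Q_t$ of Lebesgue measure on $(0,u)$ and on $(u,1)$. They are carried by $[b_t,\infty)$ and $(-\infty,b_t]$, respectively. With $\boldsymbol\delta_b$ the unit mass at $b$, define
$$A_t=f_{\beta_t}(b_t),\qquad \nu_t=\frac{A_t\boldsymbol\delta_{b_t}+\alpha_t}{A_t+u},\qquad \eta_t=\frac u{A_t+u},$$
$$\varphi_t=M_{\nu_t}(b_t)-b_t\ge0,\qquad \psi_t=b_t-M_{\beta_t}(b_t)\ge0 .$$
For $t_0\le t<t_1$, condition (4) gives $A_t\ge e^{-2}(\Lambda-1)u$. Hence $\eta_t$ and $\varphi_t$ are at most $u/A_t\le C/\Lambda$. Moreover,
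$$b_{t+1}-b_t=\varphi_t-\frac{A_t}{f_t(b_t)}\,\psi_t,\qquad \frac{A_t}{f_t(b_t)}\ge\frac12 .$$
Let $F$ and $G$ be the sums of $\varphi_t$ and of $\psi_t$ over $t_0\le t<t_1$. Then
$$b_{t_1}-b_{t_0}\le F,\qquad G\le2F+4R.\tag{6}$$
It suffices to prove $F\le1$.

For $|x|\le R+1$, confinement gives $f_t(x)\ge\frac12K(2R+1)$. By Lemma 1, on this interval
$$0\le M_t'(x)\le\mathbb E^{\mu_t}_x|Y-x|^2\le CR^2.\tag{7}$$

*Step 1: comparing the two maps.* Drop the index $t$ from $A,b,\alpha,\beta,\nu,\psi$, and let $b\le x\le R$. Then
$$\theta:=\frac{f_\beta(x)}{AK(x-b)}=\mathbb E^\beta_b\,e^{-(x-b)(b-Y)}\in[1-2R\psi,\,1].$$
Put $W=\int(y-b)K(x-y)\,d\alpha(y)$ and $\tilde f=AK(x-b)+f_\alpha(x)$. We have $\theta\tilde f\le f_t(x)\le\tilde f$, and
$$M_\nu(x)-b=\frac W{\tilde f},\qquad M_t(x)-b=\frac W{f_t(x)}+\frac{f_\beta(x)}{f_t(x)}\big(M_\beta(x)-b\big).$$
The last term lies in $[-\psi,0]$, since $M_\beta$ is nondecreasing and at most $b$. The two terms containing $W$ differ by at most $(1-\theta)W/f_t(x)$. By (7), $W/f_t(x)=\mathbb E_x^{\mu_t}(Y-b)_+\le CR$. Therefore
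$$|M_t(x)-M_{\nu_t}(x)|\le CR^2\psi_t\qquad(b_t\le x\le R).\tag{8}$$

*Step 2: the variation of $\eta_t$.* For all $z\le b_t$,
$$K\big(M_t(b_t)-M_t(z)\big)\ge K(b_t-z)\big(1-CR^2(b_t-z)\big).$$
For $z\ge b_t-1$ this follows from (7). For smaller $z$ the right side is negative. Integration against $\beta_t$ gives $A_{t+1}\ge(1-CR^2\psi_t)A_t$. So, if $t_0\le t<t_1-1$,
$$\eta_{t+1}-\eta_t=\eta_{t+1}\frac{A_t-A_{t+1}}{A_t+u}\le\frac{CR^2\psi_t}\Lambda .$$
The variation of a nonnegative sequence is at most its first term plus twice the sum of its increases. Hence
$$\sum_{t_0\le t<t_1-1}|\eta_{t+1}-\eta_t|\le\frac{C(1+R^2G)}\Lambda.\tag{9}$$

*Step 3: the energy estimate.* We use $L_{3R}$, with its weight $a$ and its constant $\delta=1/(20(3R)^4)$. Let $\hat\nu_t$ be the translate of $\nu_t$ that takes $b_t$ to the point 1. Its mass outside $[-3R,3R]$ is at most $e^{-R}/u\le e^{-3R/4}$.

The measure $\mathcal S\hat\nu_t$ is carried by $[1+\varphi_t,\infty)$, and has an atom of mass at least $\frac12$ at the left endpoint. Let $\tilde\nu_t$ be its translate by $-\varphi_t$. Since $a$ is nonincreasing on $[0,\infty)$, this translation does not decrease the integrand of $L_{3R}$. It increases the contribution of the atom paired with itself by at least $\frac14\delta\big((1+\varphi_t)^2-1\big)\ge\frac\delta2\varphi_t$. Lemma 3 thus gives
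$$L_{3R}(\tilde\nu_t)\ge L_{3R}(\hat\nu_t)+\tfrac\delta2\varphi_t-CR^2e^{-3R/4}.\tag{10}$$

If $X$ has law $\alpha_t/u$, then
$$\tilde\nu_t=(1-\eta_t)\boldsymbol\delta_1+\eta_t\operatorname{Law}\big(1+M_{\nu_t}(X)-M_{\nu_t}(b_t)\big),$$
$$\hat\nu_{t+1}=(1-\eta_{t+1})\boldsymbol\delta_1+\eta_{t+1}\operatorname{Law}\big(1+M_t(X)-M_t(b_t)\big).$$
By (8), the two random variables differ by at most $CR^2\psi_t$ unless $X>R$, an event of probability at most $e^{-3R/4}$. The integrand of $L_{3R}$ is bounded and Lipschitz, so
$$|L_{3R}(\hat\nu_{t+1})-L_{3R}(\tilde\nu_t)|\le C\Big(|\eta_{t+1}-\eta_t|+\frac{R^2\psi_t}\Lambda+e^{-3R/4}\Big).\tag{11}$$

Sum (10) and (11) over $t_0\le t<t_1-1$. Both $L_{3R}(\hat\nu_{t_0})$ and $L_{3R}(\hat\nu_{t_1-1})$ are within $C/\Lambda$ of $a(1)^2$, and $\varphi_{t_1-1}\le C/\Lambda$. With (9) we obtain
$$\delta F\le\frac{C(1+R^2G)}\Lambda+CTR^2e^{-3R/4}.$$
Now insert (6), $\Lambda=R^8$ and $T\le e^{R/2}$. The result is $F\le CF/R^2+C/R$, so $F\le1$ for large $R$. □

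**Proposition 3.** *Let $\mu$ be a block on the line. For all large $T$, the samples are confined to every radius $r\ge(2\log T)^{1/4}$.*

*Proof.* For such $r$, suppose that the samples are confined to radius $R=r^4$. Then $T\le e^{R/2}$, and Lemma 5 applies to $\mu$ and to its mirror image. For large $r$, its range of levels contains $[e^{-r^2},e^{-r}]$. Lemma 4 with $\kappa=32$ now gives confinement to radius $r$.

By Proposition 2, confinement to radius $r^{4^j}$ holds for large $j$. Downward induction on $j$ finishes the proof. □

## 4 Convergence Properties

### 4.1 Asymptotic Convergence

**Proposition 4.** *If $\mu$ is a block, then $\mu_t$ converges weakly to a point mass $\boldsymbol\delta_{x^*}$, and $\sum_tJ(\mu_t)<\infty$.*

*Proof.* Let $T$ be large. Put $R=3\log T$ if $d=1$, and $R=T^{1/(100d)}$ if $d\ge2$. Propositions 2 and 3, with horizon $T^2$, give
$$\mu_t(|x|>R)\le T^{-3}\qquad(t\le T^2).\tag{12}$$
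Sum Lemma 3 over $t<T$ and use $0\le L_R\le1$. This shows that $J(\mu_s)\le CR^4/T$ for some $s<T$.

The quantity $\Delta_t=1-L(\mu_t)$ is nonincreasing by Lemma 2. Since $1-K(z)\le\min(|z|^2,1)$, for every $r>0$ we have
$$\Delta_T\le\Delta_s\le2e^{2r^2}J(\mu_s)+2\mu_s(|x|>r).\tag{13}$$

If $d=1$, take $r=(2\log T)^{1/4}$. Then $e^{2r^2}=T^{o(1)}$, and Proposition 3 gives $\Delta_T\le3e^{-r}$.

If $d\ge2$, let $m_j=\mu_s(j<|x|\le j+1)$ for integers $1\le j\le R$. Two independent points of one such shell make an angle in $[1/R,2/R]$ with probability at least $cR^{1-d}$. Their distance then lies in $[1/(2R),5]$. Hence
$$J(\mu_s)\ge cR^{-d-1}\sum_jm_j^2\ge cR^{-d-2}\Big(\sum_jm_j\Big)^2 .$$
By (12), and (13) with $r=1$, we get $\Delta_T\le C(R^{d+6}/T)^{1/2}\le T^{-1/3}$.

In both cases, for large $T$,
$$R^4\big(\Delta_T+T^{-1/2}\big)\le(\log T)^{-2}.\tag{14}$$

It remains to show that the resulting cluster does not drift. Since $L(\mu_T)$ is an average of $f_T$, there is a point $z_T$ with $f_T(z_T)\ge1-\Delta_T$. Put $w(x)=\min(|x-z_T|,1)^2$. Then $\int w\,d\mu_T\le C\Delta_T$, and so $|z_T|\le R+1$ by (12).

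We use $L_{3R}$ with the origin moved to $z_T$. Its weight satisfies $\frac\delta2w\le1-a\le w$. Therefore
$$1-L_{3R}(\mu_T)\le C\Delta_T,\qquad 1-L_{3R}(\mu_t)\ge\tfrac\delta2\int w\,d\mu_t .$$
By (12), the error terms of Lemma 3 up to time $T^2$ total at most $CR^{d+1}/T\le T^{-1/2}$. Summing that lemma and using (14) gives
$$\int\min(|x-z_T|,1)^2\,d\mu_t+\sum_{T\le i<t}J(\mu_i)\le\frac C{(\log T)^2}\qquad(T\le t\le T^2).\tag{15}$$

Apply (15) with $T=T_j=2^{2^j}$. Summation over $j$ gives $\sum_tJ(\mu_t)<\infty$. At time $T_{j+1}$ the bound holds for both centers $z_{T_j}$ and $z_{T_{j+1}}$, so $|z_{T_{j+1}}-z_{T_j}|\le C2^{-j}$ for large $j$. The centers thus converge to a point $x^*$, and (15) gives $\mu_t\to\boldsymbol\delta_{x^*}$. □

### 4.2 Convergence Rates

**Theorem 1.** *Let $\mu$ be admissible. Then all DMS trajectories converge to one point $x^*$. For every ball $B$ there are numbers $\lambda_t\ge0$ with $\sum_t\lambda_t<\infty$ such that any two trajectories starting in $B$ satisfy*
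$$|x_{t+1}-y_{t+1}|\le\lambda_t|x_t-y_t|,\qquad t\,|x_t-y_t|^{1/t}\to0 .$$
*If $\mu$ is also centrally symmetric, then $x^*$ is its center, and both statements hold with $y_t\equiv x^*$. In that case DMS converges superlinearly from every starting point.*

*Proof.* For a product measure the mean shift map acts on each factor separately, so we may assume that $\mu$ is a block. Enlarge $B$ so that it is closed, centered at the origin, and has $\mu(B)\ge\frac12$. Its image $B_t$ after $t$ steps is an interval or a ball, and $\mu_t(B_t)\ge\frac12$.

We first show that the sets $B_t$ are uniformly bounded. If $\ell$ is bounded above on the support of $\mu$, averaging shows that the same bound holds on $B_t$ for $t\ge1$. Otherwise, choose $u$ with $Q_0(u)\ge\sup_B\ell$. Then $\ell\le Q_t(u)$ on $B_t$, and $Q_t(u)\to\ell(x^*)$ by Proposition 4. On the line, apply this argument to the mirror image as well.

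The functions $K(z)$, $zK(z)$ and $zz^{\top}K(z)$ are bounded and Lipschitz. So Proposition 4 gives $M_t\to x^*$ and $DM_t\to0$ uniformly on bounded sets. Hence all trajectories from $B$ converge to $x^*$, and
$$\lambda_t:=\sup_{x\in B_t}\|DM_t(x)\|\to0 .$$
Since $B_t$ is convex, the contraction inequality holds with these $\lambda_t$. In particular, $\operatorname{diam}B_t\le1/t$ for large $t$.

Let $t$ be large and $x,z\in B_t$. Then $f_t(x)\ge\frac12e^{-1/2}$. If $|y-z|\le t$, we have $K(x-y)\le eK(z-y)$. If $|y-z|>t$, we have $|y-z|^2K(x-y)\le e^{-t}$. By Lemma 1,
$$\|DM_t(x)\|\le\mathbb E_x|Y-z|^2\le C\int|y-z|^2K(z-y)\,d\mu_t(y)+Ce^{-t}.$$
Averaging over $z\in B_t$ with respect to $\mu_t$ gives $\lambda_t\le CJ(\mu_t)+Ce^{-t}$. This is summable by Proposition 4.

Given $\varepsilon>0$, choose $s$ with $\sum_{i\ge s}\lambda_i\le\varepsilon$. By the inequality of arithmetic and geometric means,
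$$|x_t-y_t|\le|x_s-y_s|\Big(\frac\varepsilon{t-s}\Big)^{t-s}\qquad(t>s).$$
Thus $\limsup_t t\,|x_t-y_t|^{1/t}\le\varepsilon$.

Finally, a center of symmetry of $\mu$ is a center of symmetry of every $\mu_t$, and is fixed by every $M_t$. It is therefore a constant trajectory, and equals $x^*$. □

***Remark:*** Together with Proposition 1, this extends the separation of DMS from SMS in [3] to every centrally symmetric admissible distribution that is not supported on a hyperplane.

## 5 Examples Showing Sharpness

In this section, constants may depend on the example and on the starting point.

**Theorem 2.** *Let $\varepsilon>0$.*

*(a) There is a symmetric sub-Gaussian distribution on the line for which every DMS trajectory with $x_0\ne0$ satisfies $|x_t|\ge t^{-(1+\varepsilon)t}$ for infinitely many $t$.*

*(b) There is a sub-Gaussian distribution on the line for which every DMS trajectory satisfies $|x_t-x^*|\ge t^{-1-\varepsilon}$ for infinitely many $t$.*

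*(c) Let $\mu$ have density proportional to $e^{-|x|^p}$ on $\mathbb R^d$, with $1<p<2$. Every DMS trajectory with $x_0\neq0$ converges to 0 superlinearly, but not with any order $q>1$.*

*Proof.* For (a) and (b), choose $\theta\in(0,\frac14)$ with $\gamma=(1+\theta)/(1-2\theta)<1+\varepsilon$, and put
$$r_k=k!,\qquad m_k=e^{-\theta r_k^2/2},\qquad T_k=\big\lfloor e^{(1-2\theta)r_k^2/2}\big\rfloor .$$
For all $k$ beyond a large index, place mass $m_k$ at each of $\pm r_k$ in case (a), and at $r_k$ only in case (b). Place the remaining mass, which is at least $\frac12$, at 0. Both distributions are sub-Gaussian.

We claim that, for large $k$ and $t\le T_k$, each atom of index $j\ge k$ is within 1 of its starting point, and all other atoms lie in $[-r_{k-1}-1,r_{k-1}+1]$.

As long as this holds, an atom of index $j\ge k$ is at distance at least $g_j=r_j-r_{j-1}-2=(1-o(1))r_j$ from all others. Its step is therefore at most $g_jK(g_j)/m_j\le1/T_k$. The remaining atoms keep their order, and an atom of index $k-1$ moves outwards by at most $g_kK(g_k)/m_{k-1}\le1/T_k$. In case (b), all atoms stay in $[0,\infty)$. The claim follows by induction on $t$.

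(a) By Theorem 1 the trajectory stays in some interval $[-\rho,\rho]$. In the variance formula of Lemma 1, keep only the atom at 0 and one atom of index $k$, and use $f_t\le1$. For $|x|\le\rho$ and $t\le T_k$, this gives
$$M_t'(x)\ge\tfrac12K(\rho)\,m_kK(r_k+1+\rho)=T_k^{-\gamma-o(1)} .$$
Since $M_t(0)=0$, we get $|x_{T_k}|\ge|x_0|\,T_k^{-(\gamma+o(1))T_k}$.

(b) The trajectory $y_t$ from 0 is that of the leftmost atom, so it increases to $x^*$. At $t=T_k$,
$$x^*-y_t\ge y_{t+1}-y_t\ge m_kK(r_k+1)=T_k^{-\gamma-o(1)} .$$
By Theorem 1, every other trajectory is within $t^{-t}$ of $y_t$ for large $t$.

(c) Superlinear convergence follows from Theorem 1. By induction, each $\mu_t$ is spherically symmetric and is not a point mass, and each $M_t$ is injective. So $x_t\ne0$ for all $t$.

Fix a large $t$, and put $r=t^{4/(2-p)}$ and $v=r/(2t)$. Then $v^2/2=r^pt^2/8$. The shell $r\le|x|\le r+1$ has initial mass at least $e^{-2r^p}$. Up to time $t$, a sample from this shell stays in $r/2\le|x|\le2r$ as long as its steps have length at most $v$.

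By (1), a longer step from $x$ at time $s$ requires $f_s(x)<e^{-v^2/2}$. By (2), such points with $|x|\le2r$ have $\mu_s$-mass at most $Cr^de^{-v^2/2}$. Therefore
$$\mu_t\big(r/2\le|x|\le2r\big)\ge e^{-2r^p}-Ctr^de^{-r^pt^2/8}\ge e^{-3r^p}.$$

For every unit vector $\xi$, a fixed fraction of this mass lies in each of the half-spaces $y\cdot\xi\ge r/4$ and $y\cdot\xi\le-r/4$. Lemma 1 then gives $DM_t\succeq e^{-Cr^2}I$ on a fixed ball containing 0 and the trajectory. So $|x_{t+1}|\ge e^{-Cr^2}|x_t|$, and $\log(1/|x_t|)$ grows at most polynomially in $t$. A bound $|x_{t+1}|\le C|x_t|^q$ with $q>1$ would make it grow exponentially. □

## 6 Conclusions

With a Gaussian kernel, the superlinear behavior of dynamic mean shift does not depend on normality of the data. For products of one-dimensional and spherically symmetric factors satisfying (3), trajectories merge at the rate $(o(1)/t)^t$. Under central symmetry they approach the center at that rate, which standard mean shift cannot do for nondegenerate data. The exponent is optimal over this class, and the cubic order of the Gaussian model can fail even for log-concave densities.

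The confinement argument uses both the ordering of the samples and condition (3). It does not cover general distributions in dimension two or more, or merely exponential tails.
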